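# On the Worst-Case Cost of Over-Solving in Truncated Newton Methods for L2-Loss SVM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truncated Newton methods with an inner Conjugate Gradient (CG) procedure are standard solvers for l2-loss linear Support Vector Machines (SVM). Solving the Newton equation too accurately is known to waste CG steps. We ask whether it can also increase the order of the number of Newton iterations. With condition number $\kappa$, steepest descent reduces the optimality gap by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. We prove that Newton's method, with the true Hessian and either an exact or a step-halving Armijo line search, needs $\Theta(\kappa^2\log(1/\epsilon))$ iterations in the worst case over data sets and starting points. The lower bound also holds for the quadratic truncation criterion with any forcing sequence and for the residual criteria with the usual adaptive sequences, with or without the diagonal preconditioner of LIBLINEAR. In contrast, the non-preconditioned l2-norm residual criterion with a constant forcing term needs only $O(\kappa^{3/2}\log(1/\epsilon))$ iterations. All results are for exact arithmetic, and the size of the hard data sets grows with $\kappa$ and $1/\epsilon$.**

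***Index Terms*—Truncated Newton, Conjugate gradient, Linear classification, Truncation criteria, Lower bounds.**

## I. Introduction

Given training data $(y_i,x_i)\in\{\pm1\}\times\mathbb R^n$, $i=1,\dots,l$, and a parameter $C>0$, the l2-loss linear SVM solves

$$\min_w\ f(w)=\frac12w^Tw+C\sum_{i=1}^l(1-y_iw^Tx_i)_+^2, \tag{1}$$

where $t_+=\max(0,t)$. Let $X=[x_1,\dots,x_l]^T$. We consider all problems for which

$$\lambda_{\max}(I+2CX^TX)\le\kappa. \tag{2}$$

Then $f$ is 1-strongly convex and $\nabla f$ is $\kappa$-Lipschitz.

Galli and Lin [1] studied the line-search truncated Newton method with an inner CG procedure (TNCG) for linear classification. They proved that the function values converge linearly under any truncation rule, and that adaptive forcing sequences give local superlinear convergence. In their experiments, over-solving the Newton equation caused slow convergence when $C$ was large. They therefore recommended the quadratic criterion of Nash and Sofer [2], combined with an adaptive forcing sequence and the preconditioner of [3]. This setting was adopted in LIBLINEAR.

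Over-solving is usually regarded as paying too much for a good direction. Our question is whether the direction itself can remain bad for a long time: *on problem (1), can over-solving make TNCG take far more iterations than steepest descent, and do the usual truncation criteria prevent this?* The standard analysis gives a factor $\kappa^2$ for Newton's method against $\kappa$ for steepest descent. One might expect this gap to vanish for (1), since the Hessian changes only when an instance crosses its margin. We show that it does not.

The first contribution is a lower bound of order $\kappa^2\log(1/\epsilon)$ for Newton's method on (1), which matches the upper bound. A single data set and starting point serve both the exact line search and the step-halving Armijo search. For the Armijo search, the bound also holds from the usual starting point $w=0$, provided $\epsilon$ is small enough in terms of $\kappa$.

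The second contribution is a separation between truncation criteria. On our data the quadratic criterion returns the exact Newton direction for every forcing term in $(0,1)$, so it has the same worst case. The l2-norm residual criterion with a constant forcing term and no preconditioning has a smaller one, with a factor of at most $O(\kappa^{3/2})$.

The third contribution extends the lower bound to all the adaptive rules that [1] proves to be superlinearly convergent, and to their preconditioned versions.

Section II discusses earlier work and Section III describes the methods. Upper bounds are given in Section IV and lower bounds in Section V. Section VI treats preconditioning and adaptive forcing sequences, and Section VII concludes. The proof for the starting point $w=0$ is in the appendix.

## II. Related Works

Finite termination of Newton's method for l2-loss SVM was proved by Mangasarian [4] with an Armijo search and by Keerthi and DeCoste [5] with an exact search. The linear convergence result of [1] rests on the common-directions framework of [6]. Golikov and Kaporin [7] analyze another truncated method for convex piecewise quadratic functions. These works provide convergence guarantees. We know of no earlier lower bound that separates Newton's method with the true Hessian from steepest descent on (1).

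The $\kappa^2$ upper bound comes from the classical argument on the angle between the direction and the gradient [8]. De Klerk, Glineur and Taylor [9, Section 5] found the exact worst-case rate of exact line search when an adversary chooses the directions within a given angle. Their example is a quadratic, on which Newton's method ends in one step. Cartis, Gould and Toint [10] showed that Newton's method can be as slow as steepest descent on nonconvex functions. They prescribe the derivatives at each iterate by interpolation, a freedom that (1) does not offer. The oracle bounds of Arjevani and Shamir [11] cover broad classes of second-order methods, but grow only as $\sqrt\kappa$. Lim and Roosta [12] improve the global guarantees of Newton-type methods by tying the inner solver to the outer objective.

Two ingredients of our construction have precedents. Cycles of undamped semismooth Newton iterations are known for complementarity problems [13]. Cycles and their shifted copies were used in [14] to study the heavy-ball method. A line search excludes cycles, so we hide them inside a sum of functions whose total decreases.

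## III. The TNCG and Its Truncation Criteria

At the iterate $w_k$, let $g_k=\nabla f(w_k)$, let $H_k$ be a generalized Hessian, and let $E_k=f(w_k)-\min f$. By (2), $I\preceq H_k\preceq\kappa I$. We omit $k$ when discussing a single iteration.

The CG iterate $s^j$ minimizes $Q(s)=g^Ts+\frac12s^THs$ over $\operatorname{span}\{g,\dots,H^{j-1}g\}$, with $s^0=0$. The residuals $r^j=-g-Hs^j$ are mutually orthogonal, and $r^0,\dots,r^{j-1}$ span this space [15]. Define

$$F_j:=-2Q(s^j)=-g^Ts^j=(s^j)^THs^j. \tag{3}$$

In terms of the moments $T_i=g^TH^ig$,

$$F_1=\frac{T_0^2}{T_1},\qquad F_2=\begin{pmatrix}T_0&T_1\end{pmatrix}\begin{pmatrix}T_1&T_2\\T_2&T_3\end{pmatrix}^{-1}\begin{pmatrix}T_0\\T_1\end{pmatrix} \tag{4}$$

whenever the matrix is positive definite.

CG is stopped at the first $j\ge1$ such that $r^j=0$ or $\mathit{ratio}\le\eta_k$, where $\eta_k\in(0,1)$. The three ratios studied in [1] are

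$$\text{residual: }\frac{\|r^j\|}{\|g\|},\qquad \text{residual}_{l1}\text{: }\frac{\|r^j\|_1}{\|g\|_1},\qquad \text{quadratic: }\frac{j(F_j-F_{j-1})}{F_j}. \tag{5}$$

The forcing sequence is either constant or adaptive:

$$\eta_k=\min\{c_1,\ c_2\|g_k\|^{c_3}\},\qquad c_1\in(0,1),\quad c_2>0,\quad c_3\in(0,1], \tag{6}$$

where the l1-norm may replace the l2-norm.

The step size is either the exact minimizer along $s_k$ or the Armijo step. The latter is the largest $\omega_k\in\{1,\frac12,\frac14,\dots\}$ such that

$$f(w_k+\omega_ks_k)\le f(w_k)+\gamma\omega_kg_k^Ts_k, \tag{7}$$

for a fixed $\gamma\in(0,\frac12)$.

**Algorithm 1: TNCG.** Given $w_1$, for $k=1,2,\dots$

1. Run CG on $H_ks=-g_k$ until the truncation rule stops it, and call the result $s_k$.
2. Find $\omega_k$ by the Armijo or the exact line search.
3. Set $w_{k+1}=w_k+\omega_ks_k$.

By *Newton's method* we mean Algorithm 1 with $s_k=-H_k^{-1}g_k$.

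## IV. Upper Bounds via the Angle Condition

Parts (i) and (iii) of the next theorem are standard. Part (ii) is a short consequence of the classical CG identities.

**Theorem 1.** *Assume (2) and run Algorithm 1 without preconditioning, with either line search.*

*(i) For any truncation rule, $E_{k+1}\le(1-\gamma/\kappa^2)E_k$.*

*(ii) If CG stops no later than the first $j$ with $\|r^j\|\le\eta\|g_k\|$, where $\eta\in(0,1)$, then $E_{k+1}\le(1-\gamma\eta^2/\kappa^{3/2})E_k$.*

*(iii) If CG stops at $j=1$ (steepest descent), then $E_{k+1}\le(1-\gamma/\kappa)E_k$.*

*Proof.* Let $s=s^j$ and let $\vartheta$ be its angle with $-g$. Since $\nabla f$ is $\kappa$-Lipschitz, (7) holds for all steps up to $F_j/(\kappa\|s\|^2)$. By (3) this number is at most 1, so the Armijo step is at least half of it. Strong convexity gives $E_k\le\|g\|^2/2$. Hence

$$E_k-E_{k+1}\ge\frac{\gamma F_j^2}{2\kappa\|s\|^2}\ge\frac{\gamma\cos^2\vartheta}{\kappa}E_k,$$

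and the exact search does at least as well. This proves (iii).

A CG step decreases $Q$ at least as much as a steepest descent step, so $F_{i+1}-F_i\ge\|r^i\|^2/\kappa$. Together with $\|s\|^2\le F_j$, this gives

$$\cos^2\vartheta\ge\frac{F_j}{\|g\|^2}\ge\frac1\kappa\sum_{i<j}\frac{\|r^i\|^2}{\|g\|^2}. \tag{8}$$

The term $i=0$ proves (i).

In case (ii), $\|r^i\|>\eta\|g\|$ for all $i<j$, so (8) gives $\cos^2\vartheta\ge\eta^2j/\kappa$. Moreover, $(s^i)^Tr^j=0$ implies $(r^i)^Ts=F_j-F_i$. Expanding $s$ in the residuals,

$$\|s\|^2=\sum_{i<j}\frac{(F_j-F_i)^2}{\|r^i\|^2}\le\frac{jF_j^2}{\eta^2\|g\|^2}.$$

Thus $\cos^2\vartheta\ge\eta^2\max\{j/\kappa,1/j\}\ge\eta^2/\sqrt\kappa$. □

## V. Lower Bounds for Newton's Method and the Quadratic Ratio

### A. Main Results

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $K\ge1$, there exist a problem (1) satisfying (2) and a point $w_1$ for which*

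- *Newton's method, and*
- *Algorithm 1 with the quadratic ratio and any forcing terms $\eta_k\in(0,1)$,*

*with either line search, generate the same points $w_1,\dots,w_{K+1}$. The function $f$ is twice differentiable at these points, and*

$$E_{k+1}\ge(1-c/\kappa^2)E_k>0,\qquad k=1,\dots,K. \tag{9}$$

**Theorem 3.** *For every $\kappa\ge\kappa_0$ there is $A(\kappa)>0$ such that the following holds for every $K$. On some problem (1) satisfying (2), the two methods of Theorem 2, started at $w_1=0$ with the Armijo search, generate the same points $w_1,\dots,w_{K+1}$, and*

$$E_{k+1}\ge A(\kappa)(1-c/\kappa^2)^kE_1>0,\qquad k=1,\dots,K.$$

We may assume $c/\kappa_0^2\le1/2$. Taking $K$ large in Theorem 2 then shows that reaching $E_{k+1}\le\epsilon E_1$ can require $\kappa^2\log(1/\epsilon)/(2c)$ iterations. Theorem 3 gives half of this bound from $w_1=0$ when $\epsilon\le A(\kappa)^2$. The steps of Theorem 2 are both exact and Armijo steps, so the Wolfe conditions do not exclude them.

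Table I combines these results with Theorems 1 and 4.

| ratio | adaptive $\eta_k$ in (6) | constant $\eta$ |
|---|---|---|
| residual | $\Theta(\kappa^2)$ | $O(\kappa^{3/2}/\eta^2)$ |
| residual$_{l1}$ | $\Theta(\kappa^2)$ | $O(\kappa^2)$ |
| quadratic | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |

TABLE I: Worst-case number of iterations on (1) without preconditioning, divided by $\log(1/\epsilon)$, for $\epsilon\le1/2$. For steepest descent this quantity is $O(\kappa)$.

The proof has three steps. We first build a function of three variables on which Newton's method, with a fixed step $\omega$ of order $1/\kappa$, oscillates far above the minimum for as long as we wish and then escapes. Next we sum many copies started at different times. The escaping copies supply the decrease that the line search demands, while the oscillating copies forbid longer steps. Finally we write the sum in the form (1).

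Below, $\omega$ is a sufficiently small power of $1/2$, and the constants in $O(\cdot)$ are absolute. We set

$$\lambda=1-\omega,\qquad N=\lceil(\log4)/\omega\rceil,$$

so that $\lambda^N\le\frac14$ and $\lambda^{N-1}=\frac14+O(\omega)$.

### B. An Oscillation with a Delayed Escape

Let $0<\mu<1$ and $\beta>0$. For $u=(p,q,z)$ define

$$L(u)=p-q-z-\beta,\qquad \bar L(u)=q-p-z-\beta,\qquad \phi(t)=\frac\mu2t^2+\frac{1-\mu}2t_+^2,$$

$$h(u)=\phi(p)+\phi(q)+\phi(-z)-p-q-z+2L(u)_+^2+2\bar L(u)_+^2. \tag{10}$$

The function $h$ is $\mu$-strongly convex and invariant under the map $\Pi$ that exchanges $p$ and $q$. If every $(\cdot)_+$ is dropped, the Hessian has eigenvalues $1,9,17$. Hence $\nabla h$ is 17-Lipschitz.

Put $a=(1,-1,-1)$ and $\nu=(1+\beta)/13$. We use the open cells in Table II and their images under $\Pi$. On each cell $h$ is a quadratic, whose unconstrained minimizer we call the *Newton point*. A Newton step of size $\omega$ maps $u$ to $\lambda u+\omega\cdot(\text{Newton point})$.

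| cell | signs of $(p,q,z,L,\bar L)$ | Hessian | Newton point |
|---|---|---|---|
| $\mathcal A$ | $(-,+,-,-,-)$ | $\operatorname{diag}(\mu,1,1)$ | $(1/\mu,1,1)$ |
| $\mathcal B$ | $(+,+,-,+,-)$ | $I+4aa^T$ | $u^B=(1,1,1)+4\nu a$ |
| $\mathcal C$ | $(+,+,-,-,-)$ | $I$ | $(1,1,1)$ |
| $\mathcal D$ | $(+,+,+,-,-)$ | $\operatorname{diag}(1,1,\mu)$ | $u^*=(1,1,1/\mu)$ |

TABLE II: Cells of $h$. All Hessian eigenvalues belong to $\{\mu,1,13\}$.

Note that $L(u^B)=-\nu$. Since $u^*\in\mathcal D$, it minimizes $h$, and $h(u^*)=-1-1/(2\mu)$.

We now choose the parameters. For $\theta\in[0,\omega^2]$ and unknowns $(q_0,z_0,\nu,\tau)$, let $\beta=13\nu-1$, $\mu=\omega/\tau$, and

$$\bar u_0=(\theta,q_0,z_0),\quad \bar u_1=\lambda\bar u_0+(\tau,\omega,\omega),\quad \bar u_{i+1}=\lambda\bar u_i+\omega u^B\quad(1\le i<N).$$

These are one step with the formula of $\mathcal A$ and $N-1$ steps with that of $\mathcal B$. We require

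$$\bar u_N=(1-\lambda^{N-1})u^B+\lambda^{N-1}\bar u_1=\Pi\bar u_0,\qquad \bar L(\bar u_0)=-\omega/2. \tag{11}$$

This is a system of four linear equations. Up to $O(\omega)$ in its coefficients, it reads

$$3(1+4\nu)+\theta+\tau=4q_0,\qquad 3(1-4\nu)+q_0=4\theta,$$
$$z_0=1-4\nu,\qquad q_0-\theta-z_0=13\nu-1.$$

The latter system has the unique solution $(9,-3,1,21)+\theta(-8,4,-1,-21)$. Therefore (11) has a unique solution

$$(q_0,z_0,\nu,\tau)=(9,-3,1,21)+O(\omega).$$

It is affine in $\theta$ and rational for rational $\theta$, and $z_0$ is strictly increasing in $\theta$.

Extend the sequence to all integers by $\bar u_{i+N}=\Pi\bar u_i$, and define $u_j=(p_j,q_j,z_j)$ by

$$u_j=\bar u_j-\tfrac\theta2\lambda^j(1,1,0)\quad(j\le0),\qquad u_{j+1}=\begin{cases}\lambda u_j+\omega(1,1,1),&z_j<0,\\ \lambda u_j+\omega u^*,&z_j\ge0\end{cases}\quad(j\ge0). \tag{12}$$

Let $d_j=(u_{j+1}-u_j)/\omega$, and let $j_1$ be the first $j\ge0$ with $z_j\ge0$. Since $z_j=1-\lambda^j(1-z_0)$ for $0\le j\le j_1$, we have $j_1=O(1/\omega)$ and $u_j=O(1)$ in this range.

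**Lemma 1.** *Fix $J$. For all sufficiently small $\theta>0$, every $u_j$ with $j\ge-J$ lies in one of the open cells above, and $d_j$ is the Newton direction of $h$ at $u_j$. As $\theta\downarrow0$, each $u_j$ tends to its value at $\theta=0$.*

*Proof.* For $1\le i<N$, put $\sigma_i=\lambda^{i-N}\in[1+\omega,4+O(\omega)]$. Then

$$\bar u_i=u^B+\sigma_i(\bar u_N-u^B),\qquad \bar u_N-u^B=(4,3,0)+O(\omega). \tag{13}$$

At $\bar u_i$ we thus have $p>8$, $z=-3+O(\omega)$, and

$$q=\theta+(\sigma_i-1)(3+O(\omega))\ge2\omega,\qquad L=-\tfrac\omega2+(\sigma_i-1)(1+O(\omega))>0.$$

Also $L+\bar L=-18+O(\omega)$, so $\bar u_i\in\mathcal B$.

Take $\theta\le\omega\lambda^J$. For $-J\le j\le0$, the perturbation in (12) changes $p$ and $q$ by at most $\omega/2$ and leaves $z,L,\bar L$ unchanged. If $N\nmid j$, then $u_j$ lies in $\mathcal B$ or $\Pi\mathcal B$, according to the position of $\bar u_j$. If $j$ is a negative multiple of $N$, the coordinate of $\bar u_j$ equal to $\theta$ becomes $\theta(1-\lambda^j/2)<0$, so $u_j$ lies in $\mathcal A$ or $\Pi\mathcal A$. The perturbation is multiplied by $\lambda$ at each step. Hence all the steps with $-J\le j<0$ are Newton steps.

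At $j=0$ the first coordinate is $\theta/2>0$, so $u_0\in\mathcal C$. From then on, $p$ and $q$ remain positive, $|p-q|$ decreases, and $z$ increases. Thus $\max\{L,\bar L\}=|p-q|-z-\beta$ remains negative. Because $z_0$ is continuous and strictly increasing in $\theta$, for small $\theta>0$ the index $j_1$ is the same as at $\theta=0$, and $z_{j_1}>0$. Hence $u_j\in\mathcal C$ for $0\le j<j_1$ and $u_j\in\mathcal D$ for $j\ge j_1$. Continuity at $\theta=0$ follows from (12). □

When $\theta=0$, we write $\nabla^2h(u_j)$ for the limit of this matrix as $\theta\downarrow0$.

### C. Summing Shifted Copies

Suppose that $m_j$ copies of $h$ start at $u_j$, for each $j$. After $k$ steps they are at $u_{j+k}$. For a number $\rho>1$ to be chosen and a scalar sequence $Y_j$, define the normalized sum

$$\langle Y_j\rangle_k=(N\log\rho)\,\rho^k\sum_jm_jY_{j+k}.$$

The line search function, the optimality gap and the moments are

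$$\psi_k(t)=\langle h(u_j+t\omega d_j)-h(u_j)\rangle_k,\qquad \Gamma_k=\langle h(u_j)-h(u^*)\rangle_k,$$
$$T_{k,i}=\big\langle\nabla h(u_j)^T(\nabla^2h(u_j))^i\nabla h(u_j)\big\rangle_k,\qquad i=0,\dots,3.$$

We call $k$ *good* if the matrix in (4) formed from the $T_{k,i}$ is positive definite and

$$\psi_k(1)<\tfrac12\psi_k'(0),\qquad \psi_k(2)>0,\qquad -\psi_k(1)<50\omega^2\Gamma_k,\qquad F_2>2F_1. \tag{14}$$

This is an open condition on the eight numbers $\psi_k(1),\psi_k(2),\psi_k'(0),\Gamma_k,T_{k,0},\dots,T_{k,3}$. It is unchanged when all weights are multiplied by a positive constant.

**Lemma 2.** *Let $\theta=0$. There is $\rho>1$ with $\rho\lambda^2<1$ such that, for the weights $m_j=\rho^j$, $j\in\mathbb Z$, every $k\ge0$ is good and $\psi_k'(1)=0$.*

*Proof.* With these weights $\langle\cdot\rangle_k$ does not depend on $k$, so we drop the index. Write $N\log\rho=2\mu P$ with $P\in[400,500]$. Then $\rho=1+O(\omega^2)$ and $\rho\lambda^2<1$.

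For $j<0$, each sequence $Y_j$ under consideration has period $N$. Its contribution is therefore

$$(N\log\rho)\sum_{j<0}\rho^jY_j=\sum_{i=0}^{N-1}\frac{(N\log\rho)\rho^i}{\rho^N-1}Y_{i-N}=\sum_{i=0}^{N-1}(1+O(\omega))Y_{i-N}. \tag{15}$$

We estimate $\psi(t)$ for $t\in[0,2]$, cell by cell, identifying each cell with its image under $\Pi$. Each estimate also holds for the derivative in $t$.

- *The step for $\mathcal A$* starts at $(0,9,-3)+O(\omega)$ and has $\omega d=(21,0,0)+O(\omega)$. By (10) it contributes $\frac{441}2t^2-21t+2(21t-18)_+^2+O(\omega)$.

- *In $\mathcal B$*, (13) gives
$$d=-\sigma_i(4,3,0)+O(\omega),\qquad \nabla h=\sigma_i(8,-1,-4)+O(\omega). \tag{16}$$
Each term equals $-29t\omega\sigma_i^2+O(\omega^2)$. Summing a geometric series gives $\omega\sum_i\sigma_i^2=\frac{15}2+O(\omega)$. The contribution is $-\frac{435}2t+O(\omega)$.

- *In $\mathcal C$* there are $O(1/\omega)$ terms of size $O(\omega)$. With the factor $2\mu P$, they contribute $O(\omega)$.

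- *In $\mathcal D$* the $j$th term is $((1-t\omega)^2-1)\lambda^{2(j-j_1)}\Delta$, where $\Delta=h(u_{j_1})-h(u^*)=1/(2\mu)+O(1)$. The contribution is
$$-2\mu P\,\Delta\,\rho^{j_1}\frac{2t\omega-t^2\omega^2}{1-\rho\lambda^2}=-Pt+O(\omega).$$

Adding these terms, we obtain, up to $O(\omega)$,

$$\psi'(0)=-238.5-P,\quad \psi(1)=-P,\quad \psi'(1)=454.5-P,\quad \psi(2)=1557-2P.$$

By continuity in $P$, we have $\psi'(1)=0$ for some $P=454.5+O(\omega)$. This value satisfies the first two inequalities of (14).

All terms of $\Gamma$ are nonnegative, and those with $j<0$ equal $1/(2\mu)+O(1)$. By (15),

$$\Gamma\ge(1+O(\omega))\frac N{2\mu}\ge\frac{10}{\omega^2},$$

which gives the third inequality.

It remains to examine the moments. In $\mathcal A$ and $\mathcal C$ the gradient is $O(1)$, and in $\mathcal D$ it is $O(\lambda^{j-j_1})$. These cells contribute $O(1)$ to $T_i$. In $\mathcal B$ the Hessian has eigenvalue 13 along $a$ and eigenvalue 1 on $a^\perp$. The squared norms of the corresponding components of $(8,-1,-4)$ are $169/3$ and $74/3$. By (15) and (16),

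$$\frac{2\omega}{15}T_i=\frac{169}3\,13^i+\frac{74}3+O(\omega).$$

The limits are the moments of a system with exactly two eigenvalues. For them the matrix in (4) is positive definite, $F_1=81^2/757<9$, and $F_2=13/3+74/3=29$. The last inequality of (14) follows by continuity. □

A data set must have finitely many copies. The strict inequalities survive truncating the weights, but the equations $\psi_k'(1)=0$ need a correction.

**Lemma 3.** *Let $\rho$ be as in Lemma 2. For every $K$ there are $J$, a value $\theta>0$ allowed by Lemma 1, and positive integers $m_j$ for $|j|\le J$, with $m_j=0$ otherwise, such that each $k=0,\dots,K-1$ is good and $\psi_k'(1)=0$.*

*Proof.* Start with $m_j=\rho^j$ for $|j|\le J$. Let $J\to\infty$, and choose a rational $\theta=\theta(J)>0$ tending to zero fast enough. By Lemma 1 and absolute convergence, the eight numbers and $\psi_k'(1)$ tend to their values in Lemma 2, for every $k<K$.

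Put $G_j=\omega\nabla h(u_{j+1})^Td_j$. The equation $\psi_k'(1)=0$ is

$$\sum_jm_jG_{j+k}=0. \tag{17}$$

For $i=0,\dots,K-1$, add $e_i$ to $m_{-i}$ and subtract $e_i$ from $m_{-i-N}$. The left side of (17) changes by

$$\sum_{i=0}^{K-1}(G_{k-i}-G_{k-i-N})e_i.$$

At $\theta=0$ this $K\times K$ matrix is triangular, because $G_j$ has period $N$ for $j<0$. Its diagonal entries equal $G_0-G_{-N}$. The estimates in Lemma 2 give $G_0=O(\omega)$ and $G_{-N}=672+O(\omega)$, so the matrix is invertible. Its inverse therefore stays bounded as $J\to\infty$, and we can solve (17) with $e\to0$. For large $J$, the corrected weights are positive and every $k<K$ remains good.

The $G_j$ are rational, so rational vectors are dense in the solution space of (17). We choose one sufficiently close to the corrected weights and clear denominators. □

### D. Construction of the Training Data

Consider a function of the form

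$$\frac{\mu_0}2\|v\|^2+\frac12\sum_i(b-\tilde x_i^Tv)_+^2,\qquad \mu_0,b>0. \tag{18}$$

Dividing it by $\mu_0$ gives (1) with $C=b^2/(2\mu_0)$ and $y_ix_i=\tilde x_i/b$. A sum of such functions in separate variables, with common $\mu_0$ and $b$, has the same form. We call the quadratic obtained by dropping every $(\cdot)_+$ the *full quadratic*.

**Lemma 4.** *There are a point $o=O(1)$ and a function $\hat h$ of the form (18), with $\mu_0\in[\mu/2,\mu]$, such that $\hat h(v)=h(o+v)+\mathrm{const}$ on a neighborhood of the ball $\|v\|\le3/\mu$. The Hessian of its full quadratic has eigenvalues $1,9,17$, and its number of terms is bounded in terms of $\omega$.*

*Proof.* The function $h$ is $\frac\mu2\|u\|^2-p-q-z$ plus half the sum of the squared positive parts of

$$\sqrt{1-\mu}\,p,\quad \sqrt{1-\mu}\,q,\quad -\sqrt{1-\mu}\,z,\quad 2L,\quad 2\bar L.$$

These five affine functions take a common value $b>0$ at

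$$o=\frac{2\beta}{2-\sqrt{1-\mu}}\,(1,1,-1).$$

In the variable $v=u-o$, the remaining part of $h$ is $\frac\mu2\|v\|^2-\pi^Tv+\mathrm{const}$, where $\pi=(1,1,1)-\mu o\ne0$.

Choose an orthonormal basis $e_1,e_2,e_3$ whose sum is $\sqrt3\,\pi/\|\pi\|$. Take $n_0$ copies of each term $\frac12(b-te_i^Tv)_+^2$, with $t=\|\pi\|/(\sqrt3\,n_0b)$. For $\|v\|<b/t$ their sum is

$$\tfrac12n_0t^2\|v\|^2-\pi^Tv+\mathrm{const}.$$

As $n_0\to\infty$, we have $n_0t^2\to0$ and $b/t\to\infty$, uniformly in $\theta$. It suffices to take $n_0$ large and $\mu_0=\mu-n_0t^2$. □

The points $u_j-o$, $u^*-o$ and $u_j+t\omega d_j-o$, for $j\ge-J$ and $0\le t\le2$, all lie in this ball. In particular, $u^*-o$ minimizes $\hat h$.

*Proof of Theorem 2.* Choose the power $\omega$ of $1/2$ with $800/\kappa\le\omega<1600/\kappa$. It is sufficiently small when $\kappa\ge\kappa_0$. Apply Lemma 3. Let $f$ be $1/\mu_0$ times the sum of $\sum_jm_j$ copies of $\hat h$ in separate variables, and start $m_j$ of the copies at $u_j-o$. Condition (2) holds because $17/\mu_0\le34\tau/\omega\le800/\omega$.

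Suppose that after $k<K$ iterations these copies are at $u_{j+k}-o$. By Lemma 1, $f$ is twice differentiable there, and its Newton direction consists of the blocks $d_{j+k}$.

By Table II the Hessian has at most three distinct eigenvalues, so CG finds this direction within three steps. At the first step the quadratic ratio is 1. At the second it is $2(1-F_1/F_2)>1$ by (14), since $F_1/F_2$ is unaffected by our normalizations. Thus no forcing term in $(0,1)$ stops CG early.

Along the Newton direction, the change in $f$ at step $t\omega$ is a positive multiple of $\psi_k(t)$ for $t\in[0,2]$. Since $\psi_k'(1)=0$, the exact search returns $\omega$. By (14) and convexity, $\omega$ satisfies (7) and every step of size at least $2\omega$ increases $f$. The Armijo search therefore also returns $\omega$.

The copies move to $u_{j+k+1}-o$, which completes the induction. The third inequality of (14) gives (9) with $c=50\cdot1600^2$. □

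## VI. Preconditioning and Adaptive Forcing Sequences

The preconditioner of [3], also used in [1], is

$$M=\alpha\operatorname{diag}(H_k)+(1-\alpha)I,\qquad \alpha\in(0,1). \tag{19}$$

When it is used, the residual ratio may also be measured in the $M^{-1}$-norm.

**Theorem 4.** *Fix the parameters in (6). The problems of Theorems 2 and 3 can be chosen so that the same iterates are also generated by each ratio in (5) with either adaptive sequence (6). For all these rules, and for the quadratic ratio with any forcing sequence, the iterates are the same with and without the preconditioner (19).*

*Proof.* Take a problem from either theorem. Add features that are zero in every instance, with zero initial weights, until $n$ is a power of 2. Consider the sum of $n$ copies of this problem, whose variables are the columns of $W\in\mathbb R^{n\times n}$, and start each column at $w_1$. While all columns equal $w_k$, the Hessian acts by $Z\mapsto H_kZ$. The quadratic ratio, the step sizes and the relative gaps are unchanged.

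The $n\times n$ Kronecker products $U$ of the four matrices

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

are orthogonal matrices, and the $U/\sqrt n$ form the real Pauli orthonormal basis of $\mathbb R^{n\times n}$. Writing the problem in this basis preserves (1) and (2). Every diagonal entry of the Hessian becomes

$$\operatorname{tr}(U^TH_kU)/n=\operatorname{tr}(H_k)/n.$$

Hence $M$ is a multiple of the identity, and preconditioning changes neither the CG iterates nor the ratios.

Now replace $f$ by $\sigma^2f(w/\sigma)$ and $w_1$ by $\sigma w_1$, where $\sigma>0$. This replaces $C$ by $\sigma^2C$ and $x_i$ by $x_i/\sigma$. Along the Newton iterates, the Hessians, ratios and step sizes are unchanged, while the gradients are multiplied by $\sigma$. Thus the first $K$ forcing terms (6) tend to zero with $\sigma$. Only finitely many nonzero residual ratios occur in the first $K$ Newton equations. For small $\sigma$ they all exceed these forcing terms, so CG returns the Newton direction each time. □

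## VII. Conclusions

For l2-loss SVM, over-solving can increase the number of iterations by a factor of order $\kappa$ relative to steepest descent. The worst case of Newton's method is $\Theta(\kappa^2\log(1/\epsilon))$, even with an exact line search. The quadratic ratio, the adaptive forcing sequences and the diagonal preconditioner do not remove the lower bound. Without preconditioning, an additional exit based on a constant l2-norm residual threshold lowers the factor to $O(\kappa^{3/2})$, although the superlinear convergence theorem of [1] then no longer applies.

These are worst-case statements, and they do not conflict with the experiments in [1]. Our constant $c$ is large, the data sets grow with the number of iterations, and the delayed escape relies on exact arithmetic. The construction does not cover logistic regression. Whether the exponent $3/2$ for the constant residual rule is sharp on (1) remains open.

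## Appendix A: Proof of Theorem 3

At $v=0$ every term of (18) is active, so the Newton point is the minimizer of the full quadratic. We add terms that steer the first iteration to a prescribed point and are inactive afterwards.

**Lemma 5.** *Let $\varepsilon_0>0$. There are $\zeta^*>0$ and $\Lambda\in[1,2]$ such that, for every $v^\circ$ with $\|v^\circ\|\le3/\mu$, some function of $(v,\zeta)\in\mathbb R^4$ of the form (18), with the same $\mu_0$ and $b$ as $\hat h$, has the following properties.*

*(i) Its full quadratic has Hessian $\operatorname{diag}(18,18,18,\Lambda)$ and minimizer $(v^\circ,\zeta^\circ)$, where $0<\zeta^*-\zeta^\circ\le\varepsilon_0$.*

*(ii) It equals $\hat h(v)+\frac12(\zeta-\zeta^*)^2+\mathrm{const}$ near the set $\{\|v\|\le3/\mu,\ \zeta^\circ\le\zeta\le\zeta^*\}$.*

*(iii) Its number of terms is bounded in terms of $\omega$ and $\varepsilon_0$.*

*Proof.* First add to $\hat h$ the term $\frac{\mu_0}2\zeta^2$ and $n_1$ copies of $\frac12(b-t_0\zeta)_+^2$, where $t_0>0$ and $\mu_0+n_1t_0^2=1$. Put $\zeta^*=b\sqrt{n_1(1-\mu_0)}$. For $\zeta<\zeta^*/(1-\mu_0)$ the added terms sum to $\frac12(\zeta-\zeta^*)^2+\mathrm{const}$.

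Let $\bar H$ be the Hessian of the full quadratic of $\hat h$, and set

$$B=18I-\bar H\succeq I,\qquad e=(18v^\circ+\nabla\hat h(0))/b.$$

For a large integer $R$, let $D_0\in\mathbb R^{6R\times3}$ consist of $R$ copies of each row of the two matrices $\pm(B-ee^T/(6R))^{1/2}/\sqrt{2R}$. With $\mathbf 1$ the vector of ones, put

$$D=D_0+\frac{\mathbf 1e^T}{6R},\qquad t=\chi(\mathbf 1-DB^{-1}e),$$

where $\chi>0$ is chosen so that $\|t\|^2=24Rb^2/(\zeta^*)^2$. Direct calculation gives

$$D^TD=B,\quad D^T\mathbf 1=e,\quad D^Tt=0,\quad t^T\mathbf 1=\|t\|^2/\chi,\quad \chi\ge2b/\zeta^*.$$

The rows $D_i$ tend to zero as $R\to\infty$. We can therefore fix $R$, depending only on $\omega$, so that $|D_iv|\le b/4$ on the ball and $|D_iB^{-1}e|\le1/8$. Then $t_i\ge7b/(4\zeta^*)$.

Now add the $6R$ terms $\frac12(b-D_iv-t_i\zeta)_+^2$. The full quadratic has the Hessian in (i), with $\Lambda=1+\|t\|^2$. Its minimizer is $(v^\circ,\zeta^\circ)$, where

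$$\zeta^\circ=\frac{\zeta^*+b\|t\|^2/\chi}{1+\|t\|^2},\qquad 0<\zeta^*-\zeta^\circ\le\frac{24Rb^2}{\zeta^*}.$$

Choose $n_1$ so large that the last bound is at most $\min\{\varepsilon_0,\zeta^*/7\}$. This gives (i) and (iii). On the set in (ii),

$$b-D_iv-t_i\zeta\le b+\tfrac b4-\tfrac{3b}2<0,$$

so the last $6R$ terms vanish nearby. □

*Proof of Theorem 3.* Take $\omega$ as in the proof of Theorem 2 and $\rho$ as in Lemma 2. In this proof a *constant* may depend on $\omega$, but not on $K$. By openness, there is a constant $\varepsilon_1\in(0,1)$ such that goodness persists when each of the eight numbers in Lemma 2 changes by less than $\varepsilon_1$.

Deleting the weights with $j>J'$ changes $\langle Y_j\rangle_k$ by at most $(N\log\rho)\sum_{j>J'}\rho^j|Y_j|$, for all $k\ge0$. Fix a constant $J'$ for which these changes are below $\varepsilon_1/4$. Given $K$, choose $J$ large, then $\theta>0$ small, and then positive rational weights $m_j\le2\rho^j$ close to $\rho^j$ for $-J\le j\le J'$. We can arrange that the total changes are below $\varepsilon_1/2$ for all $k<K$. The sum $\sum_jm_j$ is bounded by a constant $S$. Choose a constant $\varepsilon_0>0$ with $(N\log\rho)S\varepsilon_0^2<\varepsilon_1/2$.

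Let $V$ be a common denominator of the weights. For each $j$, take $Vm_j$ copies of the function in Lemma 5 with $v^\circ=u_j-o$, and divide their sum by $\mu_0$. This is a problem (1). It satisfies (2) because $18/\mu_0\le36\tau/\omega\le800/\omega$.

At $w_1=0$ the Hessian has two distinct eigenvalues. The quadratic ratio cannot stop CG at the first step, so both methods use the Newton direction. The unit step satisfies (7), since $f$ is bounded above by its full quadratic and agrees with it near zero. Thus every block reaches its point $(v^\circ,\zeta^\circ)$.

Each later Newton step of size $\omega$ multiplies $\zeta-\zeta^*$ by $\lambda$. Before division by $\mu_0$, the extra coordinates have Hessian eigenvalue 1, which already occurs in Table II. After $k$ such steps they change each of the eight numbers by at most

$$(N\log\rho)(\rho\lambda^2)^kS\varepsilon_0^2<\varepsilon_1/2.$$

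Hence (14) continues to hold for $k<K$. The induction for the Armijo search in Theorem 2 used only (14), so

$$E_{k+1}\ge(1-c/\kappa^2)^{k-1}E_2,\qquad k=1,\dots,K.$$

Finally, $\mu_0E_1\le\mu_0f(0)$ is at most a constant times $V$, by Lemma 5(iii). Since $\Gamma_0\ge10/\omega^2-1$, the gap $\mu_0E_2$ is at least a positive constant times $V$. Therefore $E_2\ge A(\kappa)E_1$ with $A(\kappa)>0$ independent of $K$. □
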